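# Skewed Sketches: A Margin-based Technique for Estimating $l_1$ Distances of Real-valued Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose *skewed sketches* for $l_1$ distances. Let $u,v$ be arbitrary real vectors, $d=\|u-v\|_1$ and $s=\|u\|_1-\|v\|_1$. From the norm and $k$ further real numbers per vector ($k\ge14$, even), we obtain an unbiased, closed-form estimator of $d$ with variance at most $1.851(d^2-s^2)/(k-13)$. For $k\ge188$, this is below the Cramér–Rao bound for equally many Cauchy projected differences, on every pair of distinct vectors.

We then combine the sketch with Conditional Random Sampling (CRS). For pairs that overlap and are not nested, the asymptotic variance is at most $2.86(1-\rho^2)$ times the sparse-data variance of CRS with margins, where $\rho$ is the normalized overlap. A second setting of the parameters beats normal random projections with margins, asymptotically, on every such boolean pair. Finally, for large $k$, a linear variant has error $O(\sqrt{(d^2-\sigma^2)\log\log k/k})$ with probability $0.9$, where $\sigma$ is the sum of the entries of $u-v$.

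## 1 Introduction

Skewed sketches summarize each row of a data matrix by a few sums of positive, heavy-tailed random variables. The goal is to recover pairwise distances when the number of columns $D$ is too large for direct computation.

Two families of methods are commonly used. Sampling, such as the CRS of Li, Church and Hastie [11], is accurate when two rows overlap little. Random projections [7, 12, 13] are accurate when two rows are close, because the common part cancels. The main result of [11] is that CRS has the smaller variance on boolean data and on nearly independent data. Two gaps remain. On general data, Cauchy projections can estimate $l_1$ distances much better than CRS. Once both methods use marginal norms, projections also win on boolean rows that are nearly equal.

We address both gaps. Throughout, $c=3\pi^2/16<1.851$.

- For all real rows and even $k\ge14$, we estimate $d$ without bias and with variance at most $c(d^2-s^2)/(k-13)$ (Theorem 1). Cauchy projections give $2d^2/k$.
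- Adding samples makes the variance small for rows with little overlap as well (Theorems 2 and 3). For overlapping, non-nested pairs, this gains a factor of order $1-\rho^2$ over CRS with margins and, with another setting of the parameters, removes the boolean exception. Both comparisons are asymptotic in $k$ (Corollary 4).
- A linear map achieves a similar gain with probability $0.9$, at the price of a factor $O(\sqrt{\log\log k})$ in the error (Theorem 5).

Running sampling and projections side by side does not give these bounds. On nearly nested rows, our variance is smaller than both by an unbounded factor (Section 6.1).

As in [11], we measure size by the count of stored numbers and do not charge for shared randomness. Section 6.3 discusses bits. Our results concern $l_2$ distances and inner products only when the data are boolean.

## 2 The Procedures of Skewed Sketches

Represent a row $u\in\mathbb R^D$ by the region under its graph,
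$$U=\{(\ell,t):\ 1\le \ell\le D,\ t\text{ lies between }0\text{ and }u_\ell\},$$
and let $\mu$ denote total length. For rows $u,v$ with regions $U,V$, put
$$a=\mu(U\cap V),\qquad x=\mu(U\setminus V),\qquad y=\mu(V\setminus U).$$
The margins are $f_1=\|u\|_1=a+x$ and $f_2=\|v\|_1=a+y$. Hence
$$d=x+y=f_1+f_2-2a,\qquad s=x-y,\qquad d^2-s^2=4xy. \tag{1}$$
A zero row is trivial, so we label the rows to have $f_1\ge f_2>0$. The pair *overlaps* if $a>0$ and is *nested* if $y=0$. Write $\rho=a/\sqrt{f_1f_2}$. For boolean data, $a$ is the inner product and $\rho$ is the cosine. By (1), it suffices to estimate $a$.

### 2.1 The Sketching Procedure

Let $S=1/(2N_0^2)$ with $N_0$ standard normal. This is the Lévy distribution, and $\mathrm E e^{-tS}=e^{-\sqrt t}$ for $\operatorname{Re}t\ge0$.

Let $\Lambda_1,\dots,\Lambda_k$ be independent random measures, shared by all rows. Each gives independent masses to disjoint sets, and $\Lambda_j(E)$ is distributed as $\mu(E)^2S$. Concretely, each half-line of each column carries an independent $\frac12$-stable subordinator. The sketch of $u$ is
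$$\|u\|_1,\quad \Lambda_1(U),\ \dots,\ \Lambda_k(U).$$
For boolean data, the sums are simply the product of $u$ with a matrix of i.i.d. Lévy entries.

### 2.2 The Estimation Procedure

The common region cancels in the differences
$$W_j=\Lambda_j(U)-\Lambda_j(V)=\Lambda_j(U\setminus V)-\Lambda_j(V\setminus U).$$
So the $W_j$ are i.i.d. copies of $W=x^2S-y^2S'$, where $S'$ is an independent copy of $S$.

Take powers of negative numbers with argument $\pi$, and let $g(\beta)=\Gamma(1-2\beta)/\Gamma(1-\beta)$. Split the indices into halves $J_1,J_2$ of size $m=k/2$. For $h=1,2$, compute a complex geometric mean and a sign frequency:
$$\hat z_h=\hat x_h+i\hat y_h=\prod_{j\in J_h}\frac{W_j^{1/k}}{g(1/k)},\qquad w_h=\frac{\#\{j\in J_h:W_j<0\}}{m}.$$
Both $f_1-\hat x_h$ and $f_2-\hat y_h$ estimate $a$. We weight them using the signs in the other half:
$$\hat a_L=\frac12\sum_{h=1}^2\Big[w_{3-h}(f_1-\hat x_h)+(1-w_{3-h})(f_2-\hat y_h)\Big],\qquad \hat d_L=f_1+f_2-2\hat a_L. \tag{2}$$

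### 2.3 The Computational Cost

To sketch a whole matrix, sort the entries of each sign within each column. Then accumulate independent increments $(\text{gap})^2S$ outward from zero. Apart from sorting, this takes $O(k)$ operations per non-zero entry. Evaluating (2) takes $O(k)$ operations per pair.

## 3 The Theoretical Variance Analysis of Skewed Sketches

If $d=0$, then (2) is exact. Assume $d>0$ and $m\ge7$, and write
$$z=x+iy=Re^{i\psi},\qquad p=\frac{2\psi}{\pi},\qquad \kappa=\frac{\pi^2}8,\qquad \eta=\psi\Big(\frac\pi2-\psi\Big)=2\kappa p(1-p).$$
Since $x\ge y$, we have $0\le p\le\frac12$. Also $2\eta\le\kappa$ and $c=3\kappa/2$.

### 3.1 The Moments of One Difference

For $0<\beta<1$ and $\operatorname{Re}\omega\ge0$,
$$\omega^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-e^{-t\omega})\,t^{-\beta-1}\,dt. \tag{3}$$
For $t>0$, the Laplace transform of $S$ gives $\mathrm Ee^{itW}=\exp(-\sqrt t\,e^{-i\pi/4}z)$.

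Let $\beta<\frac12$, put $\omega=-iW$ in (3), and take expectations. Fubini's theorem applies, because the absolute integral is a constant times $|W|^\beta$, which is integrable. Substitute $t=r^2$ and use (3) again with exponent $2\beta$. This yields $\mathrm E(-iW)^\beta=g(\beta)(e^{-i\pi/4}z)^{2\beta}$.

Removing the common phase gives the first identity below. Taking real parts gives the second:
$$\mathrm EW^\beta=g(\beta)z^{2\beta},\qquad \mathrm E|W|^\beta=g(\beta)R^{2\beta}\,\frac{\cos(2\beta(\psi-\pi/4))}{\cos(\pi\beta/2)}. \tag{4}$$
The imaginary part of the first identity is
$$\mathrm E\big[|W|^\beta;\,W<0\big]\sin\pi\beta=g(\beta)R^{2\beta}\sin2\beta\psi.$$
Dividing by $\beta$ and letting $\beta\to0$ shows that $\Pr(W<0)=p$.

### 3.2 The Complex Geometric Mean

By (4) and independence, $\mathrm E\hat z_h=z$, $\mathrm E\hat z_h^2=Gz^2$ and $\mathrm E|\hat z_h|^2=GHR^2$, where
$$G=\left(\frac{g(1/m)}{g(1/(2m))^2}\right)^m,\qquad H=\left(\frac{\cos((\pi/2-2\psi)/m)}{\cos(\pi/(2m))}\right)^m.$$
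Apply $2(\operatorname{Re}\omega)^2=|\omega|^2+\operatorname{Re}(\omega^2)$ to $\omega=(\alpha_1-i\alpha_2)\hat z_h$, with $\alpha_1,\alpha_2$ real. We get the exact formula
$$\operatorname{Var}(\alpha_1\hat x_h+\alpha_2\hat y_h)=(G-1)(\alpha_1x+\alpha_2y)^2+\tfrac12G(H-1)(\alpha_1^2+\alpha_2^2)R^2. \tag{5}$$

To bound $G$, let $\lambda_n=\sum_{r\text{ odd}}r^{-n}$. For $n\ge2$, we have $\lambda_n\le\kappa$ and $(2^n-2)/n\le2^{n-2}$. The Taylor series of $\log\Gamma(1-t)$ therefore gives
$$0\le\log G=m\sum_{n\ge2}\lambda_n\frac{2^n-2}{n\,m^n}\le\frac{\kappa}{m-2}.$$
To bound $H$, use $\tan t\le t/\cos t$ and $\cos(\pi/(2m))\ge1-2/m$:
$$0\le\log H=m\int_{(\pi/2-2\psi)/m}^{\pi/(2m)}\tan t\,dt\le\frac{2\eta}{m-2}.$$
Since $2\kappa<2.5$, it follows that
$$GH\le e^{2\kappa/(m-2)}\le\frac{m-2}{m-4.5}\le2.$$
Now use $G-1\le G\log G$ and $H-1\le H\log H$ in (5):
$$\operatorname{Var}(\alpha_1\hat x_h+\alpha_2\hat y_h)\le\frac{\kappa(\alpha_1x+\alpha_2y)^2+\eta(\alpha_1^2+\alpha_2^2)R^2}{m-4.5}. \tag{6}$$

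### 3.3 The Choice of Weights

We next show that
$$\kappa\big(px+(1-p)y\big)^2+\eta\big(p^2+(1-p)^2\big)R^2\le c\,xy,\qquad p(1-p)R^2\le\tfrac23xy. \tag{7}$$
Put $b=1-2p\in[0,1]$. Then $2xy=R^2\cos\frac{\pi b}2$ and $x^2-y^2=R^2\sin\frac{\pi b}2$. After expansion, the first inequality becomes
$$2+b^2-b^4\le(2+b^2)\cos\tfrac{\pi b}2+2b\sin\tfrac{\pi b}2. \tag{8}$$

The product formula for the cosine, with $\sum_{n\ge1}(2n+1)^{-2}=\kappa-1<\frac14$, gives
$$\cos\tfrac{\pi b}2=\prod_{n\ge0}\Big(1-\frac{b^2}{(2n+1)^2}\Big)\ge(1-b^2)\Big(1-\frac{b^2}4\Big).$$
The cubic $b(3-b^2)/2$ matches $\sin\frac{\pi b}2$ at $0$ and $\pm1$, and matches its derivative at $\pm1$. The Hermite remainder is $\frac1{120}(\frac\pi2)^5\cos(\frac{\pi\xi}2)\,b(1-b^2)^2$ for some $|\xi|\le1$. It is non-negative, so $\sin\frac{\pi b}2\ge b(3-b^2)/2$.

By these two bounds, the right side of (8) exceeds the left by at least $b^2(1-b^2)(2-b^2)/4\ge0$. The cosine bound also gives $\cos\frac{\pi b}2\ge\frac34(1-b^2)=3p(1-p)$, which is the second inequality in (7).

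### 3.4 The Variance of the Estimator

Define the mean-zero variables
$$A_h=p(\hat x_h-x)+(1-p)(\hat y_h-y),\qquad B_h=\hat x_h-\hat y_h-s,\qquad \epsilon_h=w_h-p.$$
Then $a-\hat a_L=\frac12(A_1+A_2+\epsilon_2B_1+\epsilon_1B_2)$. The halves are independent, so this has mean zero and each $A_h$ is uncorrelated with the other three terms. Consequently
$$\operatorname{Var}(\hat a_L)\le\tfrac12\mathrm EA_1^2+\mathrm E\epsilon_1^2\;\mathrm EB_1^2.$$
By (6) and (7),
$$\mathrm EA_1^2\le\frac{c\,xy}{m-4.5},\qquad \mathrm EB_1^2\le\frac{2\kappa R^2}{m-4.5},\qquad \mathrm E\epsilon_1^2=\frac{p(1-p)}m\le\frac{2xy}{3mR^2}.$$
Thus $\operatorname{Var}(\hat a_L)\le\frac{c\,xy}{k-9}\big(1+\frac{32}{9k}\big)\le\frac{c\,xy}{k-13}$. We have proved the following.

**Theorem 1.** *For all $u,v\in\mathbb R^D$ and every even $k\ge14$, the estimators (2) are unbiased, and*
$$\operatorname{Var}(\hat a_L)\le\frac{c\,xy}{k-13},\qquad \operatorname{Var}(\hat d_L)\le\frac{3\pi^2}{16}\cdot\frac{d^2-s^2}{k-13}.$$

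## 4 A Brief Review of Earlier Methods

### 4.1 Random Projections

With Cauchy projections [7], the projected differences are i.i.d. Cauchy with scale $d$. Each has Fisher information $1/(2d^2)$, so an unbiased estimator based on $k$ of them has variance at least $2d^2/k$. The maximum likelihood estimator attains this asymptotically [13].

For boolean data, normal projections with margins estimate $a$ with asymptotic variance $V_{NRP}/k$ [12], where
$$V_{NRP}=\frac{Q^2}{Q+2a^2},\qquad Q=f_1f_2-a^2=ax+ay+xy.$$

### 4.2 Sampling

For boolean data, CRS with margins has asymptotic variance $V_{CRS}/k$, where
$$V_{CRS}=\frac{f_1}{1/a+1/x+1/y}=\frac{f_1axy}{Q}.$$
This is equation (18) of [11] in the sparse limit $D/f_1\to\infty$. As there, sampling is treated as being with replacement. We use the same formula as the benchmark for real data.

Minwise hashing with maximum likelihood [14] has asymptotic variance at least $V_{CRS}/k$. Weighted minwise hashing [3, 8] carries minwise hashing over to the regions $U,V$. The more recent inner product sketches [2, 5] handle heavy tails, but their guarantee on boolean data is of order $af_1/k$, and $af_1\ge V_{CRS}$.

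### 4.3 Related Techniques

Skewed stable projections come from Li's Compressed Counting [10] and from the entropy sketch of Clifford and Cosma [4]. Both require a non-negative input, whereas we apply them to a signed difference. Summing random variables over the region under a graph goes back to Feigenbaum et al. [6], and Pettie and Wang [16] use Lévy processes for moment sketches. The moments (4) are classical [17]. Geometric mean estimators appear in [10, 13], and Akaoka, Okamura and Otobe [1] use a complex one for the Cauchy family.

The closest alternative route to a variance of order $xy/k$ is to sample from the difference itself. Standard samplers [9] spend order $\log D$ measurements on each sample. The sketches for positive parts in [15] likewise use logarithmically many levels. In Theorems 1 and 5, the count of stored numbers does not depend on $D$.

## 5 Improving Skewed Sketches Using Conditional Samples

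Theorem 1 gains nothing from a small overlap. To exploit it, we keep $k_1$ Lévy sums and add a Poisson form of CRS, similar to the process in [3].

Points arrive at rate $\mu$ per unit time, independently of the $\Lambda_j$. A row with margin $f$ stores the arrival times of the points in its region up to time $k_2/f$, which is $k_2$ numbers in expectation. The times are almost surely distinct, so they identify the points.

Both sketches are complete up to time $\tau=k_2/f_1$. They reveal the counts $n_a,n_x,n_y$ of points in $U\cap V$, $U\setminus V$ and $V\setminus U$ up to that time. These are independent Poisson variables with means $\tau a,\tau x,\tau y$.

### 5.1 A Closed-form Estimator

Let $n=n_a+n_y$, which has mean $\nu=k_2f_2/f_1$. Set $\hat a_C=\hat a_L$ if $n\le1$, and otherwise
$$\hat a_C=\frac{n_a}{n}\,\hat a_L+f_2\,\frac{n_an_y}{n(n-1)}.$$

Condition on $n\ge2$ and let $q=a/f_2$. Each of the $n$ points lies in $U$ independently with probability $q$. Let $e_r$ be the centered indicator of this event for point $r$. Expanding,
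$$\mathrm E(\hat a_C\mid\text{points})=a+f_2\Big[\frac{1-q}{n}\sum_re_r-\frac1{n(n-1)}\sum_{r\ne r'}e_re_{r'}\Big].$$
This has mean $a$. The two sums are uncorrelated, so its variance is
$$f_2^2\,q(1-q)^2\Big[\frac{1-q}n+\frac{2q}{n(n-1)}\Big]\le\frac{2ay^2}{f_2n}\le\frac{3ay^2}{f_2(n+1)}.$$
The Lévy sums contribute a further $\mathrm E[(n_a/n)^2\mid n]\operatorname{Var}(\hat a_L)\le q\operatorname{Var}(\hat a_L)$.

Now average over $n$. We have $\mathrm E\frac1{n+1}\le\frac1\nu$ and $\Pr(n\le1)=(1+\nu)e^{-\nu}$. Also $y/\nu\le x/k_2$, because $yf_1\le xf_2$. This gives the following.

**Theorem 2.** *For all non-zero $u,v\in\mathbb R^D$, even $k_1\ge14$ and $k_2>0$, the estimator $\hat a_C$ is unbiased, and*
$$\operatorname{Var}(\hat a_C)\le\frac{axy}{f_2}\Big(\frac c{k_1-13}+\frac3{k_2}\Big)+(1+\nu)e^{-\nu}\frac{c\,xy}{k_1-13}.$$

The last term covers the event that the smaller row receives fewer than two usable samples.

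### 5.2 Inverse-variance Weights

Better constants are available for large $k$. Fix $\lambda\in(0,1)$ and a pair with $a,x,y>0$. Out of $k$ numbers, spend one on the margin and $2\lceil\sqrt k\,\rceil$ on an independent pilot sketch. Divide the rest so that $k_1/k\to\lambda$ and $k_2/k\to1-\lambda$.

The four estimators
$$\hat a_L,\qquad n_a/\tau,\qquad f_1-n_x/\tau,\qquad f_2-n_y/\tau$$
are independent and unbiased. In the limit, $k$ times their variances are at most $1/P_1,\dots,1/P_4$, where
$$(P_1,P_2,P_3,P_4)=\Big(\frac{\lambda}{c\,xy},\ \frac{1-\lambda}{f_1a},\ \frac{1-\lambda}{f_1x},\ \frac{1-\lambda}{f_1y}\Big).$$

Let $\tilde a$ be the pilot's estimate (2), replaced by $f_2/2$ if it falls outside $(0,f_2)$. Let $\hat a_\lambda$ be the average of the four estimators, with weights proportional to the $P_r$ evaluated at $(\tilde a,f_1-\tilde a,f_2-\tilde a)$.

The weights are independent of the four estimators, so $\hat a_\lambda$ is unbiased. They lie in $[0,1]$ and, by Theorem 1, converge in probability to $P_r/\sum_{r'}P_{r'}$. Bounded convergence gives $\limsup k\operatorname{Var}(\hat a_\lambda)\le1/\sum_rP_r$, which is the next statement.

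**Theorem 3.** *The estimator $\hat a_\lambda$ is unbiased and uses $k$ numbers per row in expectation. For every fixed real pair with $a,x,y>0$,*
$$V_\lambda:=\limsup_{k\to\infty}k\operatorname{Var}(\hat a_\lambda)\le\Big(\frac{\lambda}{c\,xy}+\frac{1-\lambda}{V_{CRS}}\Big)^{-1}.$$

The relative errors of these estimators depend on the pair only through the ratios $a:x:y$. The limit therefore does not require $k$ to be large compared with the number of non-zeros.

## 6 Theoretical Comparisons With CRS and Random Projections

### 6.1 Real-valued Data

For $k\ge188$ we have $c(k+1)<2(k-13)$. Theorem 1 then gives, for even $k$ and $d>0$,
$$\frac{\operatorname{Var}(\hat d_L)}{2d^2/(k+1)}\le\frac{c(k+1)}{2(k-13)}\Big(1-\frac{s^2}{d^2}\Big)<1.$$
So skewed sketches beat Cauchy projections even when the margin is counted as an extra number. No assumption on sparsity or tails is needed.

To compare with sampling, note that $1-\rho^2=Q/(f_1f_2)$. Hence the leading factor in Theorem 2 is
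$$\frac{axy}{f_2}=(1-\rho^2)\,V_{CRS}.$$
Moreover, $1/V_{CRS}\ge(1/a+1/x)/f_1=1/(ax)$, and $1/(xy)+1/(ax)=f_2/(axy)$. With $\lambda=c/(1+c)$, Theorem 3 yields
$$V_\lambda\le(1+c)(1-\rho^2)\,V_{CRS}. \tag{9}$$
For small $\rho$, (9) permits a loss by a factor of at most $2.86$. As $\rho\to1$, the gain is unbounded.

The gain can hold against all three methods at once. Let $(a,x,y)=(t^2,t,1)$ with $t\to\infty$; any multiple gives the same ratios. The leading terms of $k\operatorname{Var}(\hat a)$ are:

| Method | $k\operatorname{Var}(\hat a)$ |
|---|---|
| CRS with margins | $t^2$ |
| Normal projections with margins | $t^2/2$ |
| Cauchy projections | $t^2/2$ |
| Skewed sketches | at most $1.851\,t$ |

### 6.2 Boolean (0/1) Data

Since $(Q-xy)^2=a^2(x+y)^2\ge4a^2xy$, we have $Q+2a^2\le(Q^2+x^2y^2)/(2xy)$. Thus
$$\frac1{V_{NRP}}\le\frac1{2xy}+\frac{xy}{2Q^2}.$$
Write $Q=ax+\frac12yf_1+\frac12yf_1$. The inequality of arithmetic and geometric means gives
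$$\tfrac4{27}Q^3\ge ax(yf_1)^2\ge af_1x^2y^2,\qquad\text{that is,}\qquad \frac{xy}{2Q^2}\le\frac{2}{27\,V_{CRS}}.$$
Finally, $25/(27c)=400/(81\pi^2)>\frac12$. Combining these facts with Theorem 3 and (9) proves the following.

**Corollary 4.** *Suppose $a,x,y>0$.*

1. *With $\lambda=c/(1+c)$, every real pair satisfies $V_\lambda\le2.86(1-\rho^2)V_{CRS}$.*
2. *With $\lambda=25/27$, every boolean pair satisfies $V_\lambda<V_{NRP}$.*

Part 2 includes the region $f_1\approx f_2\approx a$, where [11] found projections to be more accurate. For the excluded pairs, $\hat a_C$ is exact when $y=0$, and its variance decays exponentially in $\nu$ when $a=0$.

### 6.3 Comparing the Time and Precision

**Time.** The factor $k$ in the sketching cost can be removed. Hash the $2D$ half-columns independently into $B$ buckets. Keep 26 Lévy sums and one margin per bucket, and add the bucket estimates (2).

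Given the hashing, these estimates are independent and unbiased. No half-column contributes to both $x$ and $y$, so the bucket totals satisfy $\mathrm E\sum_rx_ry_r=xy/B$. With $k=27B$ stored numbers, the variance is at most $c\,xy/(13B)<4xy/k$. Apart from sorting, each non-zero entry now costs $O(1)$.

**Precision.** Lévy differences scale as $d^2$ and Cauchy differences as $d$, so our numbers need a wider range. The comparisons of constants above should not be read as comparisons in bits. The unbounded gains of Theorem 1 do survive rounding, as we now show.

Suppose the entries are integers of magnitude at most $M$, and let $N=\max(DM,k)$. Cap each sum at $N^{16}$ and round it down to a multiple of $N^{-14}$, which takes $O(\log N)$ bits. Clip the resulting estimate to $[0,f_2]$. If $y=0$, all differences stay non-negative and the estimate is exact.

Otherwise $x,y\ge1$. The density of $S$ is below 1, and $\Pr(S>t)\le t^{-1/2}$. So, outside an event of probability $4N^{-6}$, no sum is capped and every $|W_j|\ge N^{-7}$. In that case the signs are preserved, and each $\hat z_h$ changes by at most $N^{-7}|\hat z_h|$, where $\mathrm E|\hat z_h|^2\le4N^2$. On the exceptional event, the error is at most $N$.

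The root mean square error therefore grows by at most $2N^{-6}+2N^{-2}\le3N^{-2}$. It is thus at most $(1+3N^{-3/2})\sqrt{c\,xy/(k-13)}$.

## 7 Skewed Sketches as Linear Projections

The sketch of Section 2 is not linear on real data, so it does not support additive updates to the entries. We now give a linear version. In this section,
$$\delta=u-v,\qquad x=\sum_\ell\max(\delta_\ell,0),\qquad y=\sum_\ell\max(-\delta_\ell,0),\qquad \sigma=x-y,$$
and the rows are labeled so that $\sigma\ge0$. For non-negative rows, $\sigma=s$. The letter $C$ denotes absolute constants that may change from line to line.

### 7.1 The Procedure

Let $Z$ be the maximally skewed 1-stable variable [17] with
$$\mathrm Ee^{itZ}=e^{-\pi|t|/2-it\log|t|},\qquad \mathrm Ee^{-tZ}=e^{t\log t}\quad(t>0).$$
Markov's inequality at $t=e^{K-1}$ gives $\Pr(Z<-K)\le\exp(-e^{K-1})$. Take $K=2+\log\log k$, so that this probability is at most $k^{-e}$.

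The sketch of a row consists of the sum of its entries and $k+2$ projections whose coefficients are i.i.d. copies of $Z$. Thus $\sigma$ is known. Call the projected differences $W',W'',W_1,\dots,W_k$. Comparing characteristic functions shows that each is distributed as
$$h+\sigma Z+\gamma\,\mathcal C,\qquad \gamma=\pi y,\qquad h=\sigma\log\sigma-\sum_\ell\delta_\ell\log|\delta_\ell|, \tag{10}$$
where $\mathcal C$ is an independent standard Cauchy variable and $0\log0=0$. The location $h$ is unknown.

If $d=0$, all differences vanish and we output 0. Otherwise $W'-W''$ is Cauchy with scale $\pi d$. Together with (10), this gives an absolute constant $M_0\ge1$ such that, with probability at least $0.97$,
$$d/M_0\le|W'-W''|\le M_0d,\qquad |W'-h|\le M_0d. \tag{11}$$

Set $t_0=W'-\sigma K-2M_0^2K|W'-W''|$. For $\operatorname{Re}\theta>0$, define
$$\Phi(\theta)=\mathrm E\log(\theta+Y),\qquad Y=\sigma\max(Z+K,0).$$
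This holomorphic function depends only on $\sigma$ and $K$. Its derivative has positive real part, so it is injective on the half-plane. We solve
$$\Phi(\hat\theta)=\frac1k\sum_{j=1}^k\log(W_j-t_0), \tag{12}$$
with negative numbers again given argument $\pi$. The output is $\hat d_P=\sigma+\frac2\pi\operatorname{Im}\hat\theta$, or $\sigma$ if (12) has no solution.

### 7.2 The Error Analysis

Condition on $W',W''$ satisfying (11). Then $\xi=h-\sigma K-t_0$ lies in $[Kd,\,3M_0^3Kd]$.

Realize each $W_j$ as in (10). Except with probability $k^{1-e}$, every $Z_j\ge-K$, and then $W_j-t_0$ equals
$$X_j=\xi+Y_j+\gamma\,\mathcal C_j.$$
We may therefore analyze (12) with the i.i.d. variables $X_j$. Dividing all quantities by $\xi$ subtracts $\log\xi$ from both sides of (12), so assume $\xi=1$. Then $0\le\gamma\le1$ and $0\le Y\le1+|Z|$.

For $r>0$, the Poisson integral formula gives $\mathrm E\log(r+\gamma\mathcal C)=\log(r+i\gamma)$. Hence $\mathrm E\log X_j=\Phi(\theta)$, with $\theta=1+i\gamma$.

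Write $X_j=(1+Y_j)(1+\gamma'\mathcal C_j)$ with $\gamma'=\gamma/(1+Y_j)\le1$. Given $Y_j$, the second factor has density at most $4/\pi$ on $[-\frac12,\frac12]$, and its magnitude is at most $1+|\mathcal C_j|$. It follows that
$$\mathrm E|\log X_j|^2\le C,\qquad \mathrm E(\operatorname{Im}\log X_j)^2=\pi^2\Pr(X_j<0)\le\pi\gamma.$$
Let $\varepsilon=\frac1k\sum_j\log X_j-\Phi(\theta)$. By Chebyshev's inequality, with probability at least $0.96$,
$$|\varepsilon|\le C/\sqrt k,\qquad |\operatorname{Im}\varepsilon|\le C\sqrt{\gamma/k}. \tag{13}$$

On the disc $|\omega-\theta|\le\frac12$, we have $\operatorname{Re}\omega\ge\frac12$ and $|\omega|\le2$. Since $\Phi'(\omega)=\mathrm E(\omega+Y)^{-1}$,
$$\operatorname{Re}\Phi'(\omega)\ge c_0:=\tfrac12\mathrm E(3+|Z|)^{-2},\qquad |\operatorname{Im}\Phi'(\omega)|\le4|\operatorname{Im}\omega|.$$
In particular, $|\Phi(\omega)-\Phi(\theta)|\ge c_0|\omega-\theta|$ on the disc. For large $k$ we have $|\varepsilon|<c_0/2$. Rouché's theorem then gives a solution $\hat\theta=\theta+\Delta$ in the disc, with $|\Delta|\le|\varepsilon|/c_0$.

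Now $\varepsilon=\Delta A$, where $A$ is the average of $\Phi'$ on the segment from $\theta$ to $\hat\theta$. Taking imaginary parts,
$$c_0|\operatorname{Im}\Delta|\le|\operatorname{Im}\varepsilon|+\frac{4|\varepsilon|}{c_0}\big(\gamma+|\operatorname{Im}\Delta|\big).$$
For large $k$, we have $4|\varepsilon|/c_0\le c_0/2$. Then (13) and $\gamma\le1$ give $|\operatorname{Im}\Delta|\le C\sqrt{\gamma/k}$.

In the original units, the error is at most $C\sqrt{\gamma\xi/k}\le C\sqrt{Kxy/k}$, because $d\le2x$. The total failure probability is at most $0.03+0.04+k^{1-e}$. Since $4xy=d^2-\sigma^2$, we have proved the following.

**Theorem 5.** *There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$, all $D$ and all $u,v\in\mathbb R^D$, the estimator $\hat d_P$ uses $k+3$ real linear measurements per row and satisfies*
$$\Pr\left(|\hat d_P-d|\le C\sqrt{\frac{(d^2-\sigma^2)\log\log k}{k}}\right)\ge0.9,\qquad \sigma=\sum_\ell(u_\ell-v_\ell).$$

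This improves the order of the Cauchy error $d/\sqrt k$ when $1-\sigma^2/d^2$ is small compared with $1/\log\log k$. For other pairs, the differences $W_{2j}-W_{2j-1}$ are ordinary Cauchy projections, so the same sketch also supports the usual estimator.

## 8 Conclusion

The marginal norms determine part of an $l_1$ distance, and skewed sketches turn this into a variance proportional to $d^2-s^2$ on all real data. Combined with conditional samples, they also exploit small overlaps. On overlapping, non-nested boolean pairs, they are asymptotically more accurate than normal projections with margins, for the same count of stored numbers.

We have not shown that the constant $3\pi^2/16$ is the best possible, or that linear maps need the factor $\log\log k$. We also leave open whether a similar gain exists for $l_2$ distances of non-boolean data.
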